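# INDECOMPOSABLE CONVEX VECTOR FUNCTIONS AND SOME APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbb R^m$ be ordered by a closed, convex and pointed cone $C$ with nonempty interior. A nonaffine convex vector function is indecomposable if, up to affine terms, its only convex summands are its own multiples. Assume that $C$ is not a direct sum of two cones and that $n\ge2$. We prove that every twice continuously differentiable function on an open convex subset of $\mathbb R^n$ with strictly $C$-definite second derivative is the sum of two indecomposable functions. Both terms have locally Lipschitz derivatives and coincide with half of the given function outside a set of arbitrarily small measure. We deduce that indecomposable functions are dense, and generic, among convex vector functions exactly under these two assumptions on $C$ and $n$. For scalar functions this strengthens the theorem of Johansen and Bronshtein. As an application, every convex body of class $C^2_+$ in dimension at least three, in particular the ball, is the Minkowski sum of two indecomposable bodies.

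*2020 Mathematics Subject Classification.* 26B25, 52A41, 52A20, 46A55.

*Key words and phrases.* Convex vector function, $C$-definite operator, extreme ray, recession map, Minkowski summand.

## 1. Introduction

Much of the theory of scalar convex functions has been carried over to functions that are convex with respect to a cone $C\subset\mathbb R^m$ ([5], [9], [14]). In particular, Tinh and Kim [14] studied boundary continuity and recession maps, and characterized the twice continuously differentiable convex vector functions by the $C$-definiteness of their second derivatives. Such a test recognizes a convex vector function, but does not tell us from which elementary functions it is built. The example illustrating the test in [14] is, up to a linear term, a sum of scalar convex functions multiplied by vectors of $C$. This is not the general pattern. By a theorem of Aubrun, Lami, Palazuelos and Plávala [1], if $C$ is not simplicial, then some convex quadratic maps of two variables are not such combinations of scalar convex quadratic forms.

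The natural elementary functions are the indecomposable ones, which span the extreme rays of the cone of convex functions modulo affine functions. In the scalar case, Johansen [7] proved that they are dense for two variables, and Bronshtein [2] did so for every $n\ge2$. The corresponding fact for convex bodies follows from the indecomposability of simplicial polytopes, and a category argument then gives smooth and strictly convex examples ([13], [12, Section 3.2]). These proofs rest on maxima of affine functions, which are not available when the order is not a lattice order. Even in the scalar case, they do not show whether a given function such as $|x|^2$ is a finite sum of indecomposable functions.

Our purpose is to solve the density problem for all closed, convex and pointed cones with nonempty interior, and the finite decomposition problem for $C^2$ functions with strictly $C$-definite second derivative. Let $n\ge2$ and suppose that $C$ is irreducible, that is, not a direct sum of two cones. The Lorentz cones of dimension at least three and the cones of positive semidefinite matrices are examples. We show that every such function is the sum of **two** indecomposable convex vector functions (Theorem 4.3). If $C$ has $r$ irreducible factors, the least number of terms is exactly $2r$ (Corollary 4.4).

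The two terms in Theorem 4.3 have locally Lipschitz derivatives, and their second derivatives are strictly $C$-definite almost everywhere. They can be made to agree with prescribed smooth summands outside a set of arbitrarily small measure. To our knowledge these statements are new even for $m=1$. It follows that the theorem of Johansen and Bronshtein holds for vector functions if and only if $n\ge2$ and $C$ is irreducible (Theorem 6.2).

The proof changes the second derivative in thin layers. Such one-directional perturbations are the basic device of convex integration ([6], [10]). Here they serve to constrain all the summands of a function, although they occupy very little volume.

Section 2 collects facts on cones and summands. The perturbation is constructed in Section 3, and the decomposition theorem is proved in Section 4. Section 5 treats closed functions, their recession maps and positively homogeneous functions. The last section contains the applications to density and to convex bodies.

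## 2. Preliminaries

Throughout the paper, $C\subset\mathbb R^m$ is a closed, convex and pointed cone with $\operatorname{int}C\ne\emptyset$, and $\Omega\subset\mathbb R^n$ is a nonempty open convex set. We write $y\preceq z$ if $z-y\in C$, and $y\ll z$ if $z-y\in\operatorname{int}C$. The cone
$$C'=\{\xi\in\mathbb R^m:\ \xi\cdot y\ge0\ \text{ for all } y\in C\}$$
contains a basis of $\mathbb R^m$.

A vector function $f$ on a convex set is convex if
$$f(tx+(1-t)y)\preceq tf(x)+(1-t)f(y)\qquad(0<t<1).$$
It is strictly convex if this holds with $\ll$ for $x\ne y$. Equivalently, the scalar function $\xi f:=\xi\cdot f$ is convex, respectively strictly convex, for every $\xi\in C'\setminus\{0\}$ ([14, Lemma 2.7]).

**Definition 2.1.** A function $u$ is a *summand* of $g$ if $u$ and $g-u$ are convex. A convex function $g$ is *indecomposable* if it is not affine and each of its summands has the form $\lambda g+\ell$, with $\lambda\in\mathbb R$ and $\ell$ affine.

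For scalar functions these notions refer to the cone $\mathbb R_+$.

**Definition 2.2.** The cone $C$ is *reducible* if there are nonzero subspaces $Y_1,Y_2$ with $\mathbb R^m=Y_1\oplus Y_2$ and $C=(C\cap Y_1)+(C\cap Y_2)$. Otherwise it is *irreducible*.

By induction on $m$, we can write $\mathbb R^m=Y_1\oplus\dots\oplus Y_r$ and $C=C_1+\dots+C_r$, where $C_i=C\cap Y_i$ is irreducible in $Y_i$. We call the $C_i$ irreducible factors of $C$.

Let $\Xi$ be the set of unit vectors $\xi\in C'$ for which there are $e\in\mathbb R^m$ and $\rho>0$ such that
$$\overline B(e,\rho)\subset C,\qquad \xi\cdot e=\rho. \tag{2.1}$$
The second part of the next lemma is a variant of a criterion of Loewy and Schneider [8].

**Lemma 2.3.** *We have $C=\{y:\xi\cdot y\ge0\text{ for all }\xi\in\Xi\}$, and $\Xi$ spans $\mathbb R^m$. If $C$ is irreducible and every $\xi\in\Xi$ is an eigenvector of a linear map $S$, then $S$ is a multiple of the identity.*

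*Proof.* Let $y\notin C$ and let $\overline B(e_0,\rho_0)\subset C$ with $\rho_0>0$. For some $t\in(0,1)$, the point $b=(1-t)e_0+ty$ lies in $\partial C$. Given $\gamma>0$, take $e\in\operatorname{int}C$ with $|e-b|<\gamma$. Let $c$ be a point of $\partial C$ nearest to $e$, put $\rho=|e-c|<\gamma$, and take a unit vector $\xi\in C'$ with $\xi\cdot c=0$.

Since $\overline B(e,\rho)\subset C$, we have $\rho\le\xi\cdot e=\xi\cdot(e-c)\le\rho$. Thus $\xi\in\Xi$. Moreover,
$$t\,\xi\cdot y=\xi\cdot b-(1-t)\,\xi\cdot e_0\le2\gamma-(1-t)\rho_0,$$
which is negative for small $\gamma$. This proves the formula for $C$. As $C$ is pointed, $\Xi$ spans $\mathbb R^m$.

The map $S$ is therefore diagonalizable. Let $Q$ be one of its spectral projections. Then $Q\xi\in\{0,\xi\}$ for every $\xi\in\Xi$. By the formula for $C$, the projections $Q^T$ and $I-Q^T$ both map $C$ into $C$. Irreducibility gives $Q=I$. □

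Let $\mathcal S$ be the space of symmetric bilinear maps $\mathbb R^n\times\mathbb R^n\to\mathbb R^m$, with the operator norm. Following [14], we call $A\in\mathcal S$ *$C$-definite*, and write $A\succeq0$, if $A(v,v)\in C$ for all $v$. We call it *strictly $C$-definite*, and write $A\gg0$, if $A(v,v)\in\operatorname{int}C$ for all $v\ne0$. The latter condition is open. By [14, Theorem 4.9], a $C^2$ function $f$ on $\Omega$ is convex if and only if $D^2f\succeq0$ everywhere.

The scalar form $\xi A$ is identified with a symmetric matrix. For $a\in\mathbb R^m$ and a unit vector $\nu\in\mathbb R^n$, put
$$(a\otimes\nu^2)(v,w)=(\nu\cdot v)(\nu\cdot w)\,a.$$
These operators span $\mathcal S$.

A function is of class $C^{1,1}$ if its derivative is *locally* Lipschitz. Its second derivative then exists almost everywhere. If two such functions agree on a measurable set, their second derivatives agree almost everywhere on that set ([4, Section 3.1]).

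**Lemma 2.4.** *Let $g:\Omega\to\mathbb R^m$ be convex.*

(i) *If $g$ is of class $C^{1,1}$, then so is every summand $u$ of $g$, and $0\preceq D^2u\preceq D^2g$ almost everywhere.*

(ii) *If $g$ is of class $C^2$ near a point $x$ and $D^2g(x)\gg0$, then $g$ is not indecomposable.*

*Proof.* (i) For $\xi\in C'$, the Hessians of the mollifications of $\xi u$ lie between $0$ and those of the mollifications of $\xi g$. They are thus locally uniformly bounded, so $\xi u$ is of class $C^{1,1}$. Since $C'$ contains a basis, so is $u$. The inequalities hold for the mollifications and pass to the limit almost everywhere.

(ii) Take a ball around $x$ on which $g$ is $C^2$ with $D^2g\gg0$, and a smooth $h\ne0$ with compact support in this ball. For small $t>0$, the function $g/2+th$ is a summand of $g$. If $g$ were indecomposable, we would have $h=\lambda g+\ell$. Since $h$ vanishes on an open part of the ball, $\lambda=0$ and then $\ell=0$, a contradiction. □

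## 3. Perturbations

In this section $n\ge2$, and $f_1,f_2:\Omega\to\mathbb R^m$ are $C^2$ functions with $D^2f_1\gg0$ and $D^2f_2\gg0$ everywhere. Put $f=f_1+f_2$ and
$$U(x)=\{A\in\mathcal S:\ 0\ll A\ll D^2f(x)\},\qquad W=\{(x,A):\ x\in\Omega,\ A\in U(x)\}.$$
The set $W$ is open, and each $U(x)$ is convex. A $C^2$ function $g$ is called *admissible* if $D^2g(x)\in U(x)$ for all $x\in\Omega$. For instance, $f_1$ is admissible.

We write $\operatorname{av}_S$ for the mean value over a set $S$. A *box* is a rectangular parallelepiped of positive volume, in any position. Boxes $S_j$ *shrink to* $x$ if $\sup_{y\in S_j}|y-x|\to0$. They need not contain $x$.

**Proposition 3.1.** *Let $\varepsilon:\Omega\to(0,\infty)$ be continuous and let $\delta>0$. There is a function $g:\Omega\to\mathbb R^m$ with the following properties.*

(i) *The functions $g$ and $f-g$ are strictly convex and of class $C^{1,1}$.*

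(ii) *We have $\operatorname{vol}\{g\ne f_1\}<\delta$ and $|g-f_1|+\|Dg-Df_1\|\le\varepsilon$ on $\Omega$.*

(iii) *For almost every $x\in\Omega$, we have $D^2g(x)\in U(x)$ and the following holds. Suppose that*
$$A'=D^2g(x)+a\otimes\nu^2\in\operatorname{cl}U(x),$$
*and let $\psi$ be a scalar $C^{1,1}$ function whose gradient is differentiable at $x$. Then there are $\beta\in\mathbb R$ and boxes $S_j$ shrinking to $x$ such that*
$$\operatorname{av}_{S_j}\|D^2g-A'\|\to0,\qquad \operatorname{av}_{S_j}D^2\psi\to D^2\psi(x)+\beta\,\nu\nu^T. \tag{3.1}$$

The proof uses the following lemma, which inserts one family of parallel layers.

**Lemma 3.2.** *Let $g$ be admissible, and let $K\subset\Omega$ be a compact set such that $D^2g(x)+a\otimes\nu^2\in U(x)$ for all $x\in K$. Let $s,\delta'>0$, and let $\eta:\Omega\to(0,\infty)$ be continuous. Then there are $h\in C_c^\infty(\Omega;\mathbb R^m)$ and $\sigma\in(0,s)$ such that $g+h$ is admissible,*
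$$|h|+\|Dh\|\le\eta,\qquad \operatorname{vol}(\operatorname{supp}h)<\delta',$$
*and $D^2h(x)=a\otimes\nu^2$ whenever $x\in K$ and $\operatorname{dist}(\nu\cdot x,s\mathbb Z)\le\sigma$.*

*Proof.* Choose a smooth function $\zeta$ with $0\le\zeta\le1$ and $\zeta=1$ near $K$, with compact support in the open set
$$\{x\in\Omega:\ D^2g(x)+a\otimes\nu^2\in U(x)\}.$$
By compactness and the convexity of the sets $U(x)$, there is $\gamma>0$ such that
$$D^2g(x)+t\,a\otimes\nu^2+R\in U(x)\qquad(x\in\operatorname{supp}\zeta,\ -\gamma\le t\le1,\ \|R\|\le\gamma). \tag{3.2}$$

Take an even $\omega\in C_c^\infty(\mathbb R)$ with $-\gamma\le\omega\le1$, $\omega=1$ near $0$ and $\int\omega=0$. Since also $\int t\,\omega(t)\,dt=0$, there is $\chi\in C_c^\infty(\mathbb R)$ with $\chi''=\omega$. For small $b>0$, the terms of
$$\chi_b(t)=\sum_{j\in\mathbb Z}b^2\chi\Big(\frac{t-js}{b}\Big)$$
have disjoint supports. Put $h(x)=\zeta(x)\chi_b(\nu\cdot x)\,a$.

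As $b\to0$, the functions $h$ and $Dh$ and the volume of $\operatorname{supp}h$ are $O(b)$. Also, uniformly in $x$,
$$D^2h(x)=\zeta(x)\chi_b''(\nu\cdot x)\,a\otimes\nu^2+O(b).$$
By (3.2), $g+h$ is admissible for small $b$, and the required estimates hold. The last assertion follows because $\zeta=1$ near $K$ and $\chi_b''=1$ near $s\mathbb Z$. □

*Proof of Proposition 3.1.* Choose compact convex sets $E_k\subset\operatorname{int}E_{k+1}$ with union $\Omega$. Let $\mathcal P$ be a countable dense set of pairs $(a,\nu)$ with $a\in\mathbb R^m$ and $|\nu|=1$. Let $(a_k,\nu_k)_{k\ge1}$ be a sequence in $\mathcal P$ in which every pair occurs infinitely often.

Starting from $g_1=f_1$, we construct admissible functions $g_k$ and positive numbers $\mu_k,r_k,\sigma_k,v_k$. Suppose that $g_k$ is given. Both $g_k$ and $f-g_k$ are strictly convex. Hence there is $\mu_k>0$ such that all the vectors
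$$\frac{F(x)+F(y)}2-F\Big(\frac{x+y}2\Big),\qquad F\in\{g_k,\,f-g_k\},\quad x,y\in E_k,\quad |x-y|\ge\frac1k, \tag{3.3}$$
lie in $C$ at distance at least $\mu_k$ from $\partial C$. Choose $r_k\in(0,1/k)$ so that
$$\|D^2g_k(x)-D^2g_k(y)\|\le\frac1k\qquad(x,y\in E_k,\ |x-y|\le(n+1)r_k). \tag{3.4}$$

Let $K_k$ be the compact set of those $x\in E_k$ for which the point $(x,D^2g_k(x)+a_k\otimes\nu_k^2)$ has distance at least $1/k$ from the complement of $W$. Apply Lemma 3.2 to $g_k,K_k,a_k,\nu_k$ with
$$s=r_k,\qquad \eta=2^{-k-2}\min\{\varepsilon,\mu_1,\dots,\mu_k\},\qquad \delta'=2^{-k}\min\{\delta,v_1,\dots,v_{k-1}\}.$$
We obtain $h_k$ and $\sigma_k$, and we put
$$g_{k+1}=g_k+h_k,\qquad v_k=2\sigma_k(2r_k)^{n-1}.$$

The functions $g_k$ converge locally uniformly, together with their first derivatives, to a function $g$ satisfying (ii). Both $g$ and $f-g$ are convex, so they are of class $C^{1,1}$ by Lemma 2.4. Since $|g-g_k|\le\mu_k/4$, the vectors (3.3) remain in $\operatorname{int}C$ when $g_k$ is replaced by $g$. This holds for every $k$, which proves (i).

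We turn to (iii). The volumes of the sets $\operatorname{supp}h_k$ are summable, so almost every point belongs to only finitely many of them. Outside $\bigcup_{j\ge k}\operatorname{supp}h_j$ we have $g=g_k$, and $D^2g_j=D^2g_k$ for all $j\ge k$. Thus, for almost every $x$, the operator $A=D^2g(x)$ exists and
$$D^2g_k(x)=A\quad\text{for all large }k.$$
Fix such a point $x$. In particular $A\in U(x)$. Fix $\psi$ as in (iii), and put $B=D^2\psi(x)$.

Assume first that $(a,\nu)\in\mathcal P$ and $A'=A+a\otimes\nu^2\in U(x)$. We consider only indices $k$ with $(a_k,\nu_k)=(a,\nu)$. Complete $\nu$ to an orthonormal basis by vectors $\tau_1,\dots,\tau_{n-1}$. Choose $t_k\in r_k\mathbb Z$ with $|t_k-\nu\cdot x|\le r_k$, and put
$$S_k=\{y:\ |\nu\cdot y-t_k|\le\sigma_k,\ \ |\tau_i\cdot(y-x)|\le r_k\ \text{ for all }i\}.$$
This box has volume $v_k$ and lies within distance $(n+1)r_k$ of $x$.

For large $k$, (3.4) gives $\|D^2g_k-A\|\le1/k$ on $S_k$. Since $(x,A')$ belongs to the open set $W$, it follows that $S_k\subset K_k$ for large $k$. Consequently $\|D^2g_{k+1}-A'\|\le1/k$ on $S_k$. Moreover, $g=g_{k+1}$ outside a set of volume at most $2^{-k}v_k$, and $D^2g$ is bounded near $x$. This proves the first limit in (3.1).

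By integration along $\tau_i$, the vector $(\operatorname{av}_{S_k}D^2\psi)\tau_i$ is the mean value, over a face of $S_k$, of
$$\frac{\nabla\psi(y+2r_k\tau_i)-\nabla\psi(y)}{2r_k}.$$
These quotients tend uniformly to $B\tau_i$, because $\nabla\psi$ is differentiable at $x$. The symmetric matrices $\operatorname{av}_{S_k}D^2\psi$ are bounded, so a subsequence converges to some $B'$. Since $B'-B$ vanishes on $\nu^\perp$, it is a multiple of $\nu\nu^T$. This proves the second limit.

Now let $(a,\nu)$ be any pair with $A+a\otimes\nu^2\in\operatorname{cl}U(x)$. Then $A+t\,a\otimes\nu^2\in U(x)$ for $0\le t<1$. Hence $(a,\nu)$ is a limit of pairs of the kind just treated. The corresponding matrices $B'$ are bounded by a Lipschitz constant of $\nabla\psi$ near $x$. Passing to a subsequence and choosing the boxes diagonally, we obtain (3.1). □

## 4. Decompositions

We first show that the layers determine the Hessian of a scalar summand up to a factor at almost every point.

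**Proposition 4.1.** *Let $g$ be given by Proposition 3.1, let $\xi\in\Xi$, and let $\psi$ be a summand of the scalar function $\varphi=\xi g$. Then $D^2\psi(x)\in\mathbb R\,D^2\varphi(x)$ for almost every $x\in\Omega$.*

*Proof.* By Lemma 2.4, $\psi$ is of class $C^{1,1}$ and
$$0\le D^2\psi\le\xi D^2g\quad\text{almost everywhere}. \tag{4.1}$$
Call an open set $O'\subset W$ *rigid* if $D^2\psi(y)\in\mathbb R\,D^2\varphi(y)$ for almost every $y$ with $(y,D^2g(y))\in O'$. The union $O$ of all rigid sets is the union of countably many of them, so it is rigid. It suffices to prove that $O=W$.

Fix $x_0\in\Omega$ and put $O(x_0)=\{A:(x_0,A)\in O\}$. Below, $x$ denotes a point at which Proposition 3.1(iii) holds and $\nabla\psi$ is differentiable.

*Step 1: the set $O(x_0)$ is nonempty.* Take $e$ and $\rho$ as in (2.1). Put $c=e-\rho\xi$, so that $\xi\cdot c=0$, and define $E\in\mathcal S$ by $E(v,v')=(v\cdot v')e$. For $A\gg0$ and a unit vector $\nu$, set
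$$w=\frac{(\xi A)^{-1}\nu}{\nu\cdot(\xi A)^{-1}\nu}.$$
Then $\nu\cdot w=1$, and $\xi\cdot A(\tau,w)=0$ for $\tau\perp\nu$. As $A\to E$, we have $w\to\nu$ uniformly in $\nu$. Hence $E$ has a bounded open neighborhood $\mathcal N$, consisting of strictly $C$-definite operators, such that
$$|w|\le2,\qquad \big|A(\tau,\tau)-|\tau|^2e\big|\le\frac\rho2|\tau|^2,\qquad |A(\tau,w)|\le\frac\rho2|\tau|$$
for all $A\in\mathcal N$, all $\nu$ and all $\tau\perp\nu$. For $A\in\mathcal N$ define
$$A_\nu=A+\big(c-A(w,w)\big)\otimes\nu^2.$$

Every $v\in\mathbb R^n$ can be written as $v=\tau+sw$ with $\tau\perp\nu$, and then
$$A_\nu(v,v)=A(\tau,\tau)+2sA(\tau,w)+s^2c.$$
Using the orthogonality of $A(\tau,w)$ and $\xi$, we get
$$\begin{aligned}
\big|A_\nu(v,v)-(|\tau|^2+s^2)e\big|&\le\frac\rho2|\tau|^2+\big|2sA(\tau,w)-s^2\rho\xi\big|\\
&\le\frac\rho2|\tau|^2+\rho\sqrt{s^2|\tau|^2+s^4}\\
&\le\rho\,(|\tau|^2+s^2).
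\end{aligned}$$
By (2.1), $A_\nu\succeq0$. Also $\xi A_\nu(w,w)=\xi\cdot c=0$.

The operators $A\in\mathcal N$ and $A_\nu$ form a bounded set. We can therefore choose $t>0$ and an open neighborhood $V$ of $x_0$ such that all of them satisfy $tA\ll D^2f(y)$ and $tA_\nu\ll D^2f(y)$ for $y\in V$. Then $V\times t\mathcal N\subset W$, and $tA_\nu\in\operatorname{cl}U(y)$ for $y\in V$.

Suppose that $x\in V$ and $D^2g(x)=tA$ with $A\in\mathcal N$. Put $B=D^2\psi(x)$. For every $\nu$, (3.1) and (4.1) give a number $\beta$ with
$$0\le B+\beta\nu\nu^T\le t\,\xi A_\nu.$$
The form on the right vanishes at $w$. Hence $(B+\beta\nu\nu^T)w=0$, and so $B(\xi A)^{-1}\nu\in\mathbb R\nu$. As $\nu$ is arbitrary, $B(\xi A)^{-1}$ is a multiple of the identity. Thus $V\times t\mathcal N$ is rigid.

*Step 2: if $A_0\in U(x_0)$ and $A_0+a\otimes\nu_0^2\in O(x_0)$, then $A_0\in O(x_0)$.* There are an open neighborhood $O'\subset W$ of $(x_0,A_0)$ and a neighborhood $N$ of $\nu_0$ in the unit sphere such that
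$$(y,A+a\otimes\nu^2)\in O\qquad\text{for all }(y,A)\in O',\ \nu\in N.$$
Suppose that $(x,A)\in O'$, where $A=D^2g(x)$, and put $B=D^2\psi(x)$. For $\nu\in N$, take boxes $S_j$ as in (3.1) with $A'=A+a\otimes\nu^2$.

Since $O$ is open, the proportion of points $y\in S_j$ with $(y,D^2g(y))\notin O$ tends to zero. At almost every other point of $S_j$ we have
$$D^2\psi(y)=\lambda(y)\,\xi D^2g(y),$$
where $0\le\lambda(y)\le1$ by (4.1). As $D^2\psi$ is bounded near $x$, (3.1) yields $B+\beta\nu\nu^T\in\mathbb R\,\xi A'$. Therefore
$$B\in\operatorname{span}\{\xi A,\ \nu\nu^T\}\qquad\text{for every }\nu\in N.$$
If $B$ were not a multiple of $\xi A$, the plane spanned by $B$ and $\xi A$ would contain $\nu\nu^T$ for all $\nu\in N$. But these matrices span the space of symmetric matrices, whose dimension is at least three. Hence $O'$ is rigid.

*Step 3: $O(x_0)=U(x_0)$.* Choose a basis of $\mathcal S$ consisting of operators $a\otimes\nu^2$. Let $A_0\in U(x_0)$ lie in the closure of $O(x_0)$. Take an open parallelepiped around $A_0$, contained in $U(x_0)$, with edges parallel to this basis. It contains a point of $O(x_0)$. Changing one coordinate at a time and applying Step 2, we find that $A_0\in O(x_0)$.

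Thus $O(x_0)$ is nonempty, open and relatively closed in the connected set $U(x_0)$. This completes the proof. □

The factor of proportionality cannot vary from point to point.

**Lemma 4.2.** *Let $n\ge2$, and let $\varphi,\psi$ be scalar $C^{1,1}$ functions on $\Omega$, with $\varphi$ strictly convex. If $D^2\psi\in\mathbb R\,D^2\varphi$ almost everywhere, then $\psi-\lambda\varphi$ is affine for some constant $\lambda$.*

*Proof.* The map $T=\nabla\varphi$ is continuous and injective. By invariance of domain, it is a homeomorphism onto a connected open set $\Omega^*$. Put $G=\nabla\psi\circ T^{-1}$.

Let $M$ be the cofactor matrix of $D^2\varphi$. Its rows are divergence free in the sense of distributions. For smooth functions this is the Piola identity ([3, Section 8.1]), and the present case follows by mollification.

Let $\zeta\in C_c^\infty(\Omega^*)$. Then $\zeta\circ T$ is Lipschitz with compact support in $\Omega$, and
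$$M\,\nabla(\zeta\circ T)=(\det D^2\varphi)\,(\nabla\zeta)\circ T\quad\text{almost everywhere}.$$
The change of variables formula for Lipschitz maps ([4, Section 3.3]) and an integration by parts give
$$\int_{\Omega^*}G_i\,\partial_j\zeta=\int_\Omega\partial_i\psi\sum_lM_{jl}\,\partial_l(\zeta\circ T)=-\int_\Omega(M\,D^2\psi)_{ji}\;\zeta\circ T.$$
By hypothesis, $M\,D^2\psi$ is a multiple of the identity almost everywhere. Hence, as distributions,
$$\partial_jG_i=0\quad(i\ne j),\qquad \partial_1G_1=\dots=\partial_nG_n=:\Lambda.$$
Given $j$, choose $i\ne j$. Then $\partial_j\Lambda=\partial_i\partial_jG_i=0$. So $\Lambda$ is a constant $\lambda$, and $G(p)=\lambda p+b$ for some $b\in\mathbb R^n$. This means that $\nabla\psi=\lambda\nabla\varphi+b$. □

We can now prove the main result.

**Theorem 4.3.** *Assume that $n\ge2$ and that $C$ is irreducible. Let $f_1,f_2:\Omega\to\mathbb R^m$ be $C^2$ functions whose second derivatives are strictly $C$-definite everywhere. Let $\varepsilon:\Omega\to(0,\infty)$ be continuous and let $\delta>0$. Then there is a $C^{1,1}$ function $h$ such that*

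(i) *$\operatorname{vol}\{h\ne0\}<\delta$ and $|h|+\|Dh\|\le\varepsilon$ on $\Omega$;*

(ii) *$f_1+h$ and $f_2-h$ are strictly convex, and their second derivatives are strictly $C$-definite almost everywhere;*

(iii) *$f_1+h$ and $f_2-h$ are indecomposable.*

*In particular, every $C^2$ function $f$ with $D^2f\gg0$ on $\Omega$ is the sum of two indecomposable convex vector functions.*

*Proof.* Take $g$ from Proposition 3.1 and put $h=g-f_1$. Then (i) and (ii) hold.

For $\eta\in\mathbb R^m$, let $J\eta$ be the class of $\eta g$ modulo affine functions. We claim that the linear map $J$ is injective. If $J\eta=0$, then $\eta D^2g=0$. At a point where Proposition 3.1(iii) holds, (3.1) applies to all small $a$ and gives $\eta A'=0$. Thus $\eta\cdot a=0$ for all small $a$, and $\eta=0$.

Let $u$ be a summand of $g$, and let $J_u\eta$ be the class of $\eta u$ modulo affine functions. For $\xi\in\Xi$, the function $\xi u$ is a summand of the strictly convex function $\xi g$. By Proposition 4.1 and Lemma 4.2,
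$$J_u\xi=\lambda_\xi\,J\xi$$
for some number $\lambda_\xi$. Since $\Xi$ spans $\mathbb R^m$, the range of $J_u$ lies in that of $J$. The linear map $S=J^{-1}J_u$ has every $\xi\in\Xi$ as an eigenvector. By Lemma 2.3, $S=\lambda I$, so $u-\lambda g$ is affine. Hence $g=f_1+h$ is indecomposable.

The reflection $A\mapsto D^2(f_1+f_2)(x)-A$ preserves $U(x)$, and $D^2(f_1+f_2)$ is continuous. Therefore $f_1+f_2-g$ also has properties (i) and (iii) of Proposition 3.1. These are the only properties used above, so $f_2-h$ is indecomposable too.

For the last assertion, take $f_1=f_2=f/2$. □

The regularity in Theorem 4.3 cannot be raised to $C^2$. By Lemma 2.4(ii), functions satisfying (ii) and (iii) are not of class $C^2$ on any nonempty open set.

**Corollary 4.4.** *Assume that $n\ge2$ and that $C$ has $r$ irreducible factors. Let $f$ be a $C^2$ function with $D^2f\gg0$ on $\Omega$. Then $f$ is a sum of $2r$ indecomposable functions, and of no fewer.*

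*Proof.* Let $P_i$ be the projection onto $Y_i$ along the other subspaces. A function $g$ is convex if and only if each $P_ig$ is convex with respect to $C_i$. If $g$ takes values in $Y_i$, then the other components of its summands are affine. So $g$ is indecomposable for $C$ exactly when it is indecomposable for $C_i$. Applying Theorem 4.3 to each $P_if$ gives $2r$ terms.

Conversely, let $g$ be indecomposable and let $P_ig$ be nonaffine. Since $P_ig$ is a summand of $g$, we have $P_ig=\lambda g+\ell$ with $\lambda\ne0$. Thus $P_jg$ is affine for every $j\ne i$. If $f$ were a sum of fewer than $2r$ indecomposable functions, some $P_if$ would be affine or indecomposable. This is impossible, by the hypothesis on $D^2f$ and Lemma 2.4(ii). □

**Example 4.5.** The positive semidefinite cone is irreducible, and so is the Lorentz cone in dimension at least three. Indeed, their extreme rays form a connected set, whereas those of a reducible cone are divided between two complementary subspaces. Hence, for $n\ge2$, the matrix function $f(x)=xx^T+|x|^2I$ is the sum of two indecomposable matrix convex functions. For $C=\mathbb R^m_+$, the function $(|x|^2,\dots,|x|^2)$ needs exactly $2m$ terms.

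**Example 4.6.** Neither strict definiteness nor smoothness can simply be omitted. Let $m=1$ and let $\Omega$ be the open unit disc.

Up to an affine term, every summand of $x_1^2$ is a $C^{1,1}$ function of $x_1$ alone. If such a function is not affine, it can be decomposed by restricting its second derivative to a suitable subinterval. So $x_1^2$ has no indecomposable summand.

Next suppose that $|x|^2+6|x_1|=g_1+g_2$ with $g_1,g_2$ indecomposable. On each half-disc, $\nabla g_i$ is $2$-Lipschitz. The jumps of $\partial_1g_1$ and $\partial_1g_2$ across $\{x_1=0\}$ are therefore $4$-Lipschitz, and their sum is $12$. One of them, say the first, is at least $6$ at the origin and hence at least $2$ everywhere. Then $|x_1|$ is a summand of $g_1$, so $g_1$ is affine on each half-disc. Lemma 2.4(ii) now shows that $g_2$ is not indecomposable, a contradiction.

## 5. Recession maps

A vector function is closed if its epigraph is closed. In [14], the recession map of a convex vector function $f$ is defined from the recession cone of its epigraph by
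$$f_\infty(x)=\operatorname{Min}\{y:\ (x,y)\in(\operatorname{epi}f)_\infty\}.$$
The decomposition can be made without disturbing the boundary values or the recession map.

**Theorem 5.1.** *Assume that $n\ge2$ and that $C$ is irreducible. Let $X\subset\mathbb R^n$ be a convex set with nonempty interior $\Omega$. Let $f:X\to\mathbb R^m$ be closed and convex, and of class $C^2$ with $D^2f\gg0$ on $\Omega$. Then $f=g_++g_-$, where $g_\pm$ are closed indecomposable convex functions on $X$ such that*
$$g_\pm=\tfrac12f\ \text{ on }X\setminus\Omega,\qquad (g_\pm)_\infty=\tfrac12f_\infty.$$

*Proof.* Apply Theorem 4.3 with $f_1=f_2=f/2$ and $\varepsilon(x)=\min\{1,\operatorname{dist}(x,\mathbb R^n\setminus\Omega)\}$. Extended by zero, $h$ is bounded and continuous on $\mathbb R^n$. Put $g_\pm=f/2\pm h$, and let $g$ be either of these functions.

The set $\operatorname{epi}g$ is the image of $\operatorname{epi}(f/2)$ under the homeomorphism $(x,y)\mapsto(x,y\pm h(x))$. It is thus closed, and its part over $\Omega$ is dense in it. That part is convex, so $g$ is convex on $X$. The two epigraphs are closed convex sets at finite Hausdorff distance. Hence they have the same recession cone, and $g_\infty=f_\infty/2$.

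Let $u$ be a summand of $g$ on $X$. After subtracting an affine function, we have $u=\lambda g$ on $\Omega$. By [14, Theorem 3.6], a closed convex vector function is continuous on every segment in its domain. Let $x\in X$ and $y\in\Omega$. Letting $t\downarrow0$ in the convexity inequalities for $u$ and $g-u$ at $(1-t)x+ty$, we obtain
$$\lambda g(x)\preceq u(x),\qquad (1-\lambda)g(x)\preceq g(x)-u(x).$$
Since $C$ is pointed, $u(x)=\lambda g(x)$. □

The recession maps of closed convex functions are positively homogeneous convex functions ([14, Proposition 5.7]). The next theorem gives decompositions within this class. We say that $p:\mathbb R^d\to\mathbb R^m$ is *regular* if it is positively homogeneous, of class $C^2$ away from the origin, and
$$D^2p(z)(v,v)\in\operatorname{int}C\qquad(z\ne0,\ v\notin\mathbb Rz).$$

**Theorem 5.2.** *Assume that $d\ge3$ and that $C$ is irreducible. Let $p_1,p_2$ be regular and let $\gamma>0$. Then there is a positively homogeneous function $k$ such that $p_1+k$ and $p_2-k$ are convex and indecomposable, $|k(z)|\le\gamma|z|$, and $k$ vanishes on the unit sphere outside a set of area less than $\gamma$. If $p_2(z)=p_1(-z)$ for all $z$, then $k$ can be chosen odd.*

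*Proof.* Write $z=(x,t)\in\mathbb R^{d-1}\times\mathbb R$. For each sign, apply Theorem 4.3 to $p_1(\cdot,\pm1)$ and $p_2(\cdot,\pm1)$, with $\varepsilon(x)=\gamma/(1+|x|)$ and $\delta=\gamma/2$. Denote the resulting functions by $h_\pm$. If $p_2(z)=p_1(-z)$, we may take $h_-(x)=-h_+(-x)$. Define
$$k(x,t)=|t|\,h_\pm(x/|t|)\quad(\pm t>0),\qquad k(x,0)=0.$$
In the symmetric case $k$ is odd. For $z\ne0$ we have
$$|k(x,t)|\le\frac{\gamma\,t^2}{|t|+|x|}\le\gamma|z|. \tag{5.1}$$
The area estimate holds because radial projection from the hyperplanes $t=\pm1$ to the sphere does not increase distances.

Let $q$ be $p_1+k$ or $p_2-k$. On each open half-space $\pm t>0$, it is the perspective of a convex function, and so it is convex there. By (5.1), $q$ is continuous everywhere and differentiable at every point $(x,0)\ne0$. It is therefore convex on every line that misses the origin and is not contained in $\{t=0\}$. By continuity it is convex on $\mathbb R^d$.

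Let $u$ be a summand of $q$, with $u(0)=0$. Since $q$ is linear on every ray from the origin, so is $u$. The indecomposability of $q(\cdot,\pm1)$ gives numbers $\lambda_\pm$ and linear maps $L_\pm$ with
$$u=\lambda_\pm q+L_\pm\quad\text{on }\{\pm t\ge0\}.$$
On $\{t=0\}$ the function $q$ equals $p_1$ or $p_2$, which is not linear there because $d\ge3$. Hence $\lambda_+=\lambda_-$.

Finally, $u$ and $q$ are summands of $p_1+p_2$. By Lemma 2.4 they are differentiable away from the origin. This forces $L_+=L_-$, and so $q$ is indecomposable. □

## 6. Applications

Let $\mathcal K$ be the set of all convex vector functions on $\Omega$, with the topology of locally uniform convergence. It is completely metrizable. Fix affinely independent points $x_0,\dots,x_n\in\Omega$. For $u\in\mathcal K$, let $\hat u$ be obtained from $u$ by subtracting the affine function that agrees with $u$ at these points.

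**Lemma 6.1.** *Suppose that $g_k\to g$ in $\mathcal K$ and that $u_k$ is a summand of $g_k$. Then a subsequence of $(\hat u_k)$ converges to a summand of $g$.*

*Proof.* Let $\xi\in C'$. Choose affine functions $\ell_k$ and $\ell_k'$ supporting $\xi u_k$ and $\xi(g_k-u_k)$ at $x_0$. Then
$$0\le\xi u_k-\ell_k\le\xi g_k-(\ell_k+\ell_k').$$
The right side is locally uniformly bounded, since $\ell_k+\ell_k'$ supports $\xi g_k$ at $x_0$. So the convex functions $\xi\hat u_k$ are locally uniformly bounded, and they have a convergent subsequence ([11, Theorem 10.9]). Apply this to a basis contained in $C'$. The limit is a summand of $g$, because convexity is preserved under limits. □

**Theorem 6.2.** *The following statements are equivalent.*

(i) *$n\ge2$ and $C$ is irreducible.*

(ii) *The indecomposable functions are dense in $\mathcal K$.*

(iii) *The indecomposable functions form a dense $G_\delta$ subset of $\mathcal K$.*

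*When they hold, the strictly convex indecomposable functions of class $C^{1,1}$ are already dense.*

*Proof.* (i)⇒(ii). Let $f\in\mathcal K$ and $e\in\operatorname{int}C$, and let $\omega$ be a smooth probability density with compact support in $\Omega$. For $0<t<1$, put
$$F_t(x)=\int f((1-t)x+ty)\,\omega(y)\,dy+t|x|^2e.$$
These functions are smooth on $\Omega$, satisfy $D^2F_t\gg0$, and tend to $f$ as $t\downarrow0$. Theorem 4.3 with $f_1=f_2=F_t$ gives (ii) and the last assertion.

(ii)⇒(iii). Let $(E_j)$ be a compact exhaustion of $\Omega$ as in Section 3. Let $\mathcal K_j$ consist of those $g$ which have a summand $u$ such that the Gram determinant of $\hat u,\hat g$ in $L^2(E_j;\mathbb R^m)$ is at least $1/j$. By Lemma 6.1, $\mathcal K_j$ is closed. The complement of the set of indecomposable functions is the union of the $\mathcal K_j$ and the closed set of affine functions.

(iii)⇒(i). If $C$ is reducible, the proof of Corollary 4.4 shows that for every indecomposable $g$, one of $P_1g$ and $P_2g$ is affine. This condition defines a proper closed subset of $\mathcal K$.

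If $n=1$, fix $t\in\Omega$. Replacing $g$ to the right of $t$ by its left tangent at $t$ produces a summand of $g$. So an indecomposable $g$ is affine on at least one side of $t$. This condition also defines a proper closed subset. □

In one variable, every convex vector function is a limit of sums of affine functions and functions $|x-t|\,c$ with $c\in C$. For irreducible cones and several variables, no small generating family exists.

**Corollary 6.3.** *Assume that $n\ge2$ and that $C$ is irreducible. Let $\mathcal F\subset\mathcal K$ be invariant under multiplication by positive numbers and under addition of affine functions. If the finite sums of members of $\mathcal F$ are dense in $\mathcal K$, then $\mathcal F$ itself is dense in $\mathcal K$.*

*Proof.* By Theorem 6.2, it suffices to approximate an indecomposable function $g$. Choose $\xi\in C'$ and $x,y\in\Omega$ so that the functional
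$$\alpha(u)=\xi\cdot\Big(\frac{u(x)+u(y)}2-u\Big(\frac{x+y}2\Big)\Big)$$
satisfies $\alpha(g)=1$. Let $(z_j)$ be a dense sequence in $\Omega$, and fix $N$. Denote by $\Lambda_1,\dots,\Lambda_{mN}$ the components of the maps
$$u\mapsto\hat u(z_j)-\alpha(u)\,\hat g(z_j),\qquad j\le N.$$
These continuous linear functionals vanish at $g$ and on affine functions.

Let $g_k=\sum_iu_{k,i}\to g$, with $u_{k,i}\in\mathcal F$. Fix $l$. The sum of the terms with $\Lambda_l(u_{k,i})>0$ is a summand of $g_k$. By Lemma 6.1 and the indecomposability of $g$, the value of $\Lambda_l$ at this sum tends to zero. The same holds for the terms with $\Lambda_l(u_{k,i})<0$. Therefore
$$\sum_i\sum_l|\Lambda_l(u_{k,i})|\to0,\qquad\sum_i\alpha(u_{k,i})\to1.$$
So some $u\in\mathcal F$ satisfies $\sum_l|\Lambda_l(u)|<\alpha(u)/N$. The function $\hat u/\alpha(u)\in\mathcal F$ is then within $1/N$ of $\hat g$ at $z_1,\dots,z_N$.

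Convergence of convex functions on a dense set implies locally uniform convergence ([11, Theorem 10.8]). Letting $N\to\infty$, we conclude that $\hat g$, and hence $g$, lies in the closure of $\mathcal F$. □

We end with convex bodies. A convex body $K\subset\mathbb R^d$ is indecomposable if every Minkowski summand of $K$ is a translate of $\lambda K$ for some $\lambda\ge0$. Support functions turn Minkowski addition into ordinary addition. A body of class $C^2_+$, that is, with $C^2$ boundary of positive Gauss curvature, has a regular support function ([12, Section 2.5]).

**Corollary 6.4.** *Let $d\ge3$.*

(i) *Every convex body $K\subset\mathbb R^d$ of class $C^2_+$ is the Minkowski sum of two indecomposable convex bodies. Both can be chosen arbitrarily close to $\frac12K$ in the Hausdorff metric.*

(ii) *The indecomposable bodies of constant width $1$ are dense among all bodies of constant width $1$ in $\mathbb R^d$. In particular, the unit ball equals $L+(-L)$ for some indecomposable body $L$.*

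*Proof.* (i) Apply Theorem 5.2 with $C=\mathbb R_+$, taking both $p_1$ and $p_2$ equal to the support function of $\frac12K$.

(ii) A body has constant width $1$ exactly when its support function satisfies
$$p(z)+p(-z)=|z|. \tag{6.1}$$
Average $p$ over rotations with a smooth probability density concentrated near the identity, and take a convex combination with $|z|/2$. Both operations preserve (6.1). They produce regular support functions $p_1$ arbitrarily close to $p$ on the unit sphere.

Apply Theorem 5.2 with $p_2(z)=p_1(-z)$ and small $\gamma$. Since $k$ is odd, $p_1+k$ satisfies (6.1). It is the support function of an indecomposable body $L$ of constant width $1$, and (6.1) says that $L+(-L)$ is the unit ball. □
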